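# Locally Minimax Testing for Ordered Volatility Changes in Independent Data via Multiple Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volatility stability test of Wu, Wu, Xiao and Zhang (2026) integrates squared local quantile scores against a weight chosen by the user. We ask whether some weight makes it optimal among all tests. We consider independent observations and local alternatives. Separation is measured by the $\chi^2$ divergence between rolling-window and pooled laws of the entries of $u_tu_t^\top$, counted wherever the two laws are ordered (likelihood ratio order suffices). The optimal weight is $\{\tau(1-\tau)\}^{-2}$, with a point mass at each end of the quantile range. For windows of length $Th$ and a range that widens at an explicit rate, the test attains the exact asymptotic minimax power at the boundary $\sqrt{N\log(T\sqrt h)}/(T\sqrt h)$, where $N$ is the number of entries. This holds for one entry with any continuous law, and for tail-independent entries, as under every nonsingular Gaussian law. Under tail dependence the test attains the minimax rate. In the univariate scale model with log-concave log squared innovations, the same weight uniquely maximizes worst-case efficiency. On the range $[0.1,0.9]$ it guarantees 56%, against at most 26% for the uniform weight. We also obtain a sharp bound on the gain of any weight over the best single quantile.

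**JEL Codes**: C12, C14, C22.

**Keywords**: Structural change; Volatility; Multiple quantiles; Minimax testing; Stochastic order.

## 1 Introduction

Testing whether volatility is constant is a routine first step in the analysis of asset returns, and heavy tails make the choice of test consequential. Procedures built on sample covariances, such as that of Aue et al. (2009), need at least four moments. Wu, Wu, Xiao and Zhang (2026), henceforth WWXZ, avoid moment conditions. They smooth the quantile scores of the entries of $u_tu_t^\top$ over time, square the result, and integrate over quantile levels. They leave the quantile weight open and make no claim of efficiency. It is natural to ask whether a statistic of this form can be optimal, and for which weight.

Combining quantiles is well understood in estimation, where suitable linear combinations approach the Fisher information bound (Zhao and Xiao, 2014; see Christensen et al., 2010, for volatility). In testing, Gastwirth (1966) introduced maximin efficiency for linear rank statistics. A recent preprint (arXiv:2612.09067) combines quantile rank scores to minimize the worst power loss within a working family. These results do not cover the WWXZ statistic, which squares the scores in a growing number of time windows before combining them.

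Exact minimax results are available for neighboring problems. Ermakov (2003) proved that kernel tests are minimax in Gaussian white noise when the signal is measured after smoothing with the same kernel. Brutsche and Riepl (2026) obtained sharp constants for testing constant volatility over Hölder classes. In both, the unknown is a scalar function of time, whereas a quantile test must also allow for an unknown shape of the change across the distribution. For a single monotone signal in $\mathbb R^m$, Wei et al. (2019) found the squared testing radius $\sqrt{\log m}$ up to constants. We know of no exact result when both the time profile and the ordered shape are unknown.

This paper gives such a result and shows that the WWXZ statistic attains it. The key is an identity: for one particular weight, the integrated squared score is proportional to the $\chi^2$ divergence plus a term that is nonnegative under ordering. That term vanishes for changes that move probability across a single threshold. We then show that no test beats the statistic against a suitable random mixture of such changes. The two bounds match, including the constant, for one entry and for tail-independent entries.

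Three restrictions apply throughout. Observations are independent over time, whereas WWXZ allow mixing. Alternatives are local. As in Ermakov (2003), the time resolution is given: separation is measured over windows that match the bandwidth. No smoothness in time and no moments are assumed.

Section 2 sets out the model and the statistic. Section 3 derives the limit law, the optimal weight and the minimax power. Section 4 compares weights numerically, and Section 5 concludes. Proofs are in the Supplementary Material below.

We write $\mathcal I=[\underline\tau,1-\underline\tau]$, $v=\tau(1-\tau)$ and $\omega=\log\{\tau/(1-\tau)\}$. The logit $\omega$ identifies $\mathcal I$ with $[-L,L]$, where $L=\log\{(1-\underline\tau)/\underline\tau\}$. The bandwidth is $h$, the window length $n=Th$ is an integer, and $\zeta=T^{-1/2}h^{-1/4}$. Thus $\zeta^{-4}=Tn$ and $\zeta^2n=\sqrt h$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

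## 2 The Model and the Test

### 2.1 Model Specification and Hypotheses

Let $u_1,\dots,u_T\in\mathbb R^d$ be independent, with laws $P_t$ and pooled law $P=T^{-1}\sum_tP_t$. The null hypothesis is $\mathbb H_0:P_1=\dots=P_T$. Let $Y_{t1},\dots,Y_{tN}$ be the entries of $\operatorname{vech}(u_tu_t^\top)$, or a fixed subset of them. Each has a continuous distribution function $F_a$ under $P$, and we put $X_{ta}=F_a(Y_{ta})$.

The change in entry $a$ over window $j$ is described by its *shape*
$$
g_{ja}(\tau)=\tau-\frac1n\sum_{t=j+1}^{j+n}\Pr(X_{ta}\le\tau),\qquad 0\le j\le T-n .
$$
We measure a shape by
$$
J(g)=\int_0^1\Big(\frac{dg}{d\tau}\Big)^2d\tau
\qquad\text{or}\qquad
J_{\mathcal I}(g)=\frac{g(\underline\tau)^2+g(1-\underline\tau)^2}{\underline\tau}+\int_{\mathcal I}\Big(\frac{dg}{d\tau}\Big)^2d\tau .
$$
Here $J(g_{ja})$ is the $\chi^2$ divergence of the window law from the pooled law. The censored version $J_{\mathcal I}(g_{ja})$ is that divergence after each tail outside $\mathcal I$ is merged into one cell.

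Call $g$ *ordered* if $g/\tau$ and $g/(1-\tau)$ are monotone in opposite directions. For $g_{ja}$, this says that the window law exceeds the pooled law in both the hazard rate and reversed hazard rate orders, or falls below it in both. A monotone likelihood ratio is sufficient. For a diagonal entry, this is a distribution-free way of saying that volatility is high, or low, in the window. The *ordered signal* is
$$
S=\frac1T\sum_{j=0}^{T-n}\sum_{a=1}^NJ(g_{ja})\,\mathbb I\{g_{ja}\text{ is ordered}\},
$$
and $S_{\mathcal I}$ is defined likewise from $J_{\mathcal I}$. The direction and shape of the change may differ between windows. Unordered windows are allowed but are not counted.

### 2.2 The Weighted U-statistic

Write $x=(a,\tau)$, and let $\widehat G_a(\tau)$ be the $\lceil T\tau\rceil$th order statistic of entry $a$. The standardized score and its estimate are
$$
\psi_x(u_t)=\frac{\tau-\mathbb I(X_{ta}\le\tau)}{\sqrt v},\qquad
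\widehat\psi_t(x)=\frac{\tau-\mathbb I\{Y_{ta}\le\widehat G_a(\tau)\}}{\sqrt v}.
$$
A *weight* is a probability measure $\pi$ on $\mathcal I$. It corresponds to $w(\tau)\,d\tau=\pi(d\tau)/v$ in WWXZ. Let $\Pi$ be the product of counting measure on $\{1,\dots,N\}$ and $\pi$. With the Bartlett kernel $k_{ts}=(1-|t-s|/n)_+$, the WWXZ statistic is $\widehat U_T=\widehat\lambda/\widehat V^{1/2}$, where
$$
\widehat\lambda=\zeta^2\sum_{|t-s|>q}k_{ts}\int\widehat\psi_t\widehat\psi_s\,d\Pi,\qquad
\widehat V=2\zeta^4\sum_{|t-s|>q}k_{ts}^2\iint\widehat C^2\,d\Pi\,d\Pi,
$$
$$
\widehat C(x,x')=\frac1T\sum_{t,s}\Big(1-\frac{|t-s|}{q}\Big)_+\widehat\psi^c_t(x)\widehat\psi^c_s(x'),
$$
and $\widehat\psi_t^c$ is $\widehat\psi_t$ minus its sample mean. The test rejects when $\widehat U_T>z_\alpha$.

We propose the weight
$$
\pi^*(d\tau)=\frac1{2(1+L)}\Big\{\frac{d\tau}{\tau(1-\tau)}+\delta_{\underline\tau}(d\tau)+\delta_{1-\underline\tau}(d\tau)\Big\}.\tag{1}
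$$
In WWXZ's normalization, this is $w=v^{-2}$ together with a mass $1/v$ at each endpoint.

## 3 Asymptotic Theory

### 3.1 Asymptotic Distribution

Let $\theta_t=dP_t/dP-1$. Norms and inner products of functions of $u$ are taken under $P$.

**Assumption 1.** For every $t$, $\|\theta_t\|_\infty\le1/\log T$ and $\|\theta_t\|_2^2\le\zeta^2\log T$.

**Assumption 2.** For a fixed $\epsilon>0$,
$$
h\le T^{-\epsilon},\qquad 1\le q\le T^{-\epsilon}\min\{n,(T\underline\tau)^{1/2}\},\qquad \zeta^2\log^2T\le\underline\tau<1/2 .
$$

Assumption 1 makes the alternatives local. Its $L^2$ bound exceeds the detection boundary found below by a diverging factor. Assumption 2 covers a fixed $\mathcal I$ with $h\asymp T^{-1/5}$ and $q\asymp T^{1/3}$. It also allows $\mathcal I$ to become so wide that a typical window has no observation beyond its endpoints.

Put $m_t(x)=\langle\theta_t,\psi_x\rangle$ and $C(x,x')=\langle\psi_x,\psi_{x'}\rangle$. Within one entry, direct calculation gives $C=e^{-|\omega-\omega'|/2}$. Define
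$$
\kappa(\pi)=\iint e^{-|\omega-\omega'|}d\pi\,d\pi,\qquad\kappa_P(\pi)=\iint C^2\,d\Pi\,d\Pi .
$$

**Theorem 1.** *Suppose Assumptions 1–2 hold. For each real $z$, uniformly over the laws $P_t$ and the weight $\pi$,*
$$
\Pr(\widehat U_T>z)-\Phi(\delta_T-z)\to0,\qquad
\delta_T=\frac{\sqrt3\,\zeta^2}{2\sqrt{\kappa_P(\pi)}}\sum_{t,s}k_{ts}\int m_tm_s\,d\Pi .
$$
*In particular, $\widehat U_T\xrightarrow{d}\mathcal N(0,1)$ under $\mathbb H_0$.*

For independent data, this extends the limit theory of WWXZ to point masses, widening ranges and arbitrary time profiles. The minimax result needs all three.

### 3.2 The Optimal Weight

For a nonzero Lipschitz shape $g$ on $\mathcal I$, let $\varphi=g/\sqrt v$, regarded as a function of $\omega$. Define the *efficiency*
$$
e(\pi,g)=\frac{\int\varphi^2\,d\pi}{J_{\mathcal I}(g)\sqrt{\kappa(\pi)}}.\tag{2}
$$

To interpret it, consider the *scale model*. Here $d=1$, $u_t=\Sigma_t^{1/2}\varepsilon_t$ with i.i.d. $\varepsilon_t$, and $\log\Sigma_t=\zeta\gamma(t/T)$. The function $\gamma$ is continuous, with $\int_0^1\gamma=0$ and $\int_0^1\gamma^2=1$. The variable $\log\varepsilon_t^2$ has a log-concave density $f$ and distribution function $F$, as it does for Gaussian and all Student innovations.

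Put $g_f=f\circ F^{-1}$. Then $J_{\mathcal I}(g_f)$ is the Fisher information for $\log\Sigma_t$ in one censored observation. Thus $e=1$ means likelihood efficiency on $\mathcal I$.

**Theorem 2.** *(a) For every Lipschitz $g$ on $\mathcal I$,*
$$
(1+L)\int\varphi^2\,d\pi^*=J_{\mathcal I}(g)+\int_{-L}^L\Big(\frac{\varphi^2}4-\varphi'^2\Big)d\omega .
$$
*If $g$ is ordered, the last integrand is nonnegative.*

*(b) In the scale model, with $\mathcal I$ and $\pi$ fixed and under Assumption 2, the power tends to $\Phi\{\tfrac{\sqrt3}2J_{\mathcal I}(g_f)\,e(\pi,g_f)-z_\alpha\}$.*

*(c) For every weight $\pi$,*
$$
\inf_{f\text{ log-concave}}e(\pi,g_f)\le(1+L)^{-1/2},
$$
*with equality if and only if $\pi=\pi^*$.*

Part (a) is a two-sided, finite-interval relative of the reversed Hardy inequality of Renaud (1986). The measure (1) is classical in another role: it gives the best linear estimator of the mean of an Ornstein–Uhlenbeck process (Grenander, 1950).

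**Remark 1.** Combining the scores before squaring gives a weaker guarantee. The following calculation is of the kind introduced by Gastwirth (1966). Each $\psi_\tau$ is, up to scale, the likelihood score of an asymmetric Laplace $f$. The probability measure $\nu=(d\omega+2\delta_{-L}+2\delta_L)/(4+2L)$ satisfies $\|\int\psi_\tau\,d\nu\|_2^2=(1+L/2)^{-1}$. For a fixed unit score $\Psi$, the continuous function $\langle\Psi,\psi_\tau\rangle$ either vanishes somewhere or keeps its sign. In both cases, Cauchy–Schwarz gives
$$
\min_{\tau\in\mathcal I}\langle\Psi,\psi_\tau\rangle^2\le(1+L/2)^{-1}<(1+L)^{-1/2}.
$$

The next theorem limits what a weight can achieve when the shape is known.

**Theorem 3.** *Let $g$ be nonzero and Lipschitz on $\mathcal I$, and let $e_1=\max_{\tau\in\mathcal I}e(\delta_\tau,g)$ be the efficiency of the best single quantile. Then $e_1\le1$, and every weight satisfies*
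$$
e(\pi,g)\le\sqrt{e_1(2-e_1)} .
$$
*For each $e_1\in[(1+L/2)^{-1},1]$, equality holds for some weight and some $g_f$ with $f$ log-concave.*

Hence aggregation is fully efficient only if a single quantile already is.

### 3.3 Minimax Power

We now compare $\widehat U_T$ with arbitrary tests. The first step shows that every weight is optimal against some prior.

Given $P$, $\pi$ and a fixed $\sigma>0$, let $R\sim h^{-1/4}$ be an even integer. Divide time into $M=\lfloor T/\{(R+2)n\}\rfloor$ blocks of length $(R+2)n$, followed by a remainder. In each block, draw independently:

- a threshold $x$ from $\Pi/N$;
- an offset, uniform on $\{0,\dots,n-1\}$;
- $R$ signs, uniform among the sequences with sum zero.

After the offset, place $R$ consecutive runs of length $n$. Let $\beta_t$ be the sign of the run containing $t$, and set $\beta_t=0$ outside all runs. The *threshold prior* takes
$$
\theta_t=A\beta_t\psi_x,\qquad A^2=\sqrt3\,N\sigma\zeta^2/\sqrt{\kappa_P(\pi)}.\tag{3}
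$$
The signs sum to zero, so the pooled law is exactly $P$.

**Theorem 4.** *Suppose Assumption 2 holds and $\underline\tau\ge\zeta^2\log^3T$. For large $T$, all alternatives (3) satisfy Assumption 1. The average power of the test with weight $\pi$ tends to $\Phi(\sigma-z_\alpha)$. No test of asymptotic level $\alpha$ has a larger limiting average power, even if $P$ is known.*

For the minimax problem, fix $P$ and $c>0$, and put $r(\underline\tau)=(1+L)\kappa_P(\pi^*)/N$. This number measures the dependence among the entries and lies in $[1,N]$ by Lemma 1 below. Let $\mathcal A_T(c)$ contain all alternatives that have pooled law $P$, satisfy Assumption 1, and are separated from the null in one of the following senses.

**Case I: Censored divergence.** The interval $\mathcal I$ is fixed, $r=r(\underline\tau)$, and
$$
S_{\mathcal I}\ge\frac{2c}{\sqrt3}\,\frac{\sqrt{N(1+L)}}{T\sqrt h}.
$$

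**Case II: Full divergence.** The test uses $\underline\tau=\zeta^2\log^2T$, we set $r=\limsup_{y\downarrow0}r(y)$, and
$$
S\ge\frac{2c}{\sqrt3}\,\frac{\sqrt{N\log(T\sqrt h)}}{T\sqrt h}.
$$

Call the entries *tail independent* if, under $P$ and for all $a\ne b$,
$$
\Pr\{X_{ta}\notin(y,1-y),\ X_{tb}\notin(y,1-y)\}=o(y)\qquad\text{as }y\downarrow0 .
$$

**Theorem 5.** *Suppose Assumption 2 holds. In both cases:*

*(a) The test with weight $\pi^*$ has asymptotic level $\alpha$, and*
$$
\liminf_{T\to\infty}\ \inf_{\mathcal A_T(c)}\Pr(\widehat U_T>z_\alpha)\ge\Phi(c/\sqrt r-z_\alpha).
$$

*(b) Every test $\mathcal T$ of asymptotic level $\alpha$, even one that uses $P$, satisfies*
$$
\limsup_{T\to\infty}\ \inf_{\mathcal A_T(c)}E\mathcal T\le\Phi(c\sqrt r-z_\alpha).
$$

*(c) We have $r=1$ if $N=1$ or the entries are pairwise independent. In Case II, $r=1$ whenever the entries are tail independent, which holds for every centered nonsingular Gaussian $P$.*

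When $r=1$, the limiting minimax power is exactly $\Phi(c-z_\alpha)$, and the test attains it without knowing $P$. For any other $P$, the test attains the minimax rate.

If the entry and the threshold were known, Theorem 4 with a point mass would give the same power at signal $(2c/\sqrt3)/(T\sqrt h)$; see (6) below. Thus, in Case II with $r=1$, not knowing the entry and shape of the change costs exactly a factor $\sqrt{N\log(T\sqrt h)}$.

**Remark 2.** The alternatives (3) change the shape of the distribution over time. So may WWXZ's local alternatives, which perturb the quantile function directly. They do not belong to the multiplicative model with a fixed innovation law. Within that model, our optimality claim is Theorem 2(c), which compares fixed weights.

## 4 Numerical Comparison

Table 1 evaluates (2) on $\mathcal I=[0.1,0.9]$, the range used by WWXZ. No simulation is involved. Up to scale, the shapes are as follows.

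- For Gaussian innovations, $g=z\Phi'(z)$ with $z=\Phi^{-1}\{(1+\tau)/2\}$.
- For Student $t_2$ innovations, $g=\tau(1-\tau^2)$.
- For an asymmetric Laplace $f$ with its kink at level $0.9$, $g=\min\{\tau,9(1-\tau)\}$.

**Table 1.** Efficiency relative to the censored Fisher information.

| Weight | Gaussian | Student $t_2$ | Kink at 0.9 |
|---|---|---|---|
| Median only | 0.43 | 0.71 | 0.11 |
| Uniform, $w=1$ | 0.66 | 0.90 | 0.26 |
| $\pi^*$ | 0.77 | 0.80 | 0.56 |

By Theorem 2(c), the efficiency of $\pi^*$ is at least $(1+\log9)^{-1/2}\approx0.56$ for every log-concave $f$. This is more than twice the worst case of the uniform weight. It also exceeds the bound $0.48$ that Remark 1 gives for any single score. The weight $\pi^*$ improves on the uniform weight for Gaussian innovations, but not for $t_2$ innovations.

## 5 Conclusion

For independent observations, the multiple-quantile statistic with weight (1) attains the local minimax rate against ordered changes at a given time resolution. It attains the exact minimax power when $r=1$. Two problems remain open. One is the exact constant under tail dependence, where the bounds of Theorem 5 differ by the factor $r$. The other is optimality under serial dependence. Theorem 2(a) concerns only marginal laws and still applies there, but our variance calculation and lower bound do not.

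## Supplementary Material

Below, $K$ denotes constants that depend only on $N$, $\epsilon$ and $\sigma$, and $T$ is large.

### S.1 Preliminaries

**Lemma 1.** *(i) For $|\omega_0|\le L$, $\int e^{-|\omega-\omega_0|}d\pi^*=1/(1+L)$. Moreover $\kappa(\pi)\ge1/(1+L)$, with equality only at $\pi^*$. (ii) $N\kappa(\pi)\le\kappa_P(\pi)\le N^2\kappa(\pi)$.*

*Proof.* (i) We have $\int_{-L}^Le^{-|\omega-\omega_0|}d\omega=2-e^{-L-\omega_0}-e^{-L+\omega_0}$, and the two atoms restore the missing terms. Hence $\kappa(\pi)=1/(1+L)+\kappa(\pi-\pi^*)$. The kernel is strictly positive definite because its Fourier transform is positive.

(ii) The diagonal blocks give the lower bound. Also, $\kappa_P$ is the squared $L^2(P\otimes P)$ norm of $\sum_a\int\psi_{(a,\tau)}\otimes\psi_{(a,\tau)}\,d\pi$. The triangle inequality gives the upper bound. ∎

Under Assumption 2, it follows that $\kappa_P\ge1/(1+\log T)$. We use two published results.

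*Maximal inequality* (Rademacher–Menshov; Serfling, 1970). If $E(D_j-D_i)^2\le c_0(j-i)$ for $0\le i<j\le m$, then $E\max_j(D_j-D_0)^2\le c_0m\log_2^2(2m)$.

*Central limit theorem* (de Jong, 1987, Proposition 3.2). Let $W=\sum_{s<t}W_{st}$, where $W_{st}=W_{ts}$ is a function of $(u_s,u_t)$ with zero conditional mean given either argument. Suppose the sums over distinct indices
$$
\sum EW_{st}^4,\qquad\sum EW_{st}^2W_{st'}^2,\qquad\sum|EW_{st}W_{st'}W_{s't}W_{s't'}|
$$
are $o\{(EW^2)^2\}$. Then $W/\sqrt{EW^2}\xrightarrow{d}\mathcal N(0,1)$.

Finally, $nk_{ts}$ is the number of windows of length $n$ that contain both $t$ and $s$. For any real sequence $f_t$, extended by zero and with window averages $\bar f_j$, this gives
$$
\sum_{t,s}k_{ts}f_tf_s=n\sum_{j\in\mathbb Z}\bar f_j^{\,2}.\tag{4}
$$

### S.2 Proof of Theorem 1

Uniformity follows by arguing along an arbitrary sequence of laws and weights. Call a quantity *negligible* if it is $O_p(T^{-\epsilon'})$ for some $\epsilon'>0$. Such a quantity is $o_p(\kappa_P)$.

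**Step 1: Estimated quantiles.** Fix an entry and drop its index. Let $H_t$ be the distribution function of $X_t$. Its density is at most 2, and $\sum_tH_t(y)=Ty$. For $\tau\in\mathcal I$, put $\Delta=\sqrt{v/T}\log T$. By Assumption 2, $\Delta=o(v)$ uniformly.

The count $\#\{t:X_t\le y\}$ has mean $Ty$ and variance at most $Ty(1-y)$. Apply Bernstein's inequality and a union bound over the $T$ order statistics. With probability tending to one, $|X_{(\lceil T\tau\rceil)}-\tau|\le\Delta/2$ for all $\tau\in\mathcal I$. With probability tending to one, also, no two of the $X_t$ are within $T^{-3}$ of each other.

On these events, each $\tau$ has a point $y$ in the grid $(\tau+T^{-3}\mathbb Z)\cap[\tau-\Delta,\tau+\Delta]$ such that, for all $t$,
$$
\sqrt v\,\widehat\psi_t=\xi_t(y)+b_t(y),\qquad\xi_t(y)=H_t(y)-\mathbb I(X_t\le y),\qquad b_t(y)=\tau-H_t(y).
$$

Let $B(f,f')=\zeta^2\sum_{|t-s|>q}k_{ts}f_tf'_s$. Its matrix has operator norm at most $\sqrt h$ and Frobenius norm at most 1. Since $b_t(\tau)=\sqrt v\,m_t$, Assumption 1 gives, in Euclidean norm,
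$$
|b(\tau)|^2\le vh^{-1/2}\log T,\qquad|b(y')-b(y)|\le2\sqrt T\,|y'-y| .
$$
On the grid, therefore, $|b(y)|^2\le Kvh^{-1/2}\log^2T$ and
$$
|B(b(y),b(y))-B(b(\tau),b(\tau))|\le Kvh^{1/4}\log^2T .
$$

Put $D(y)=B(\xi(y),\xi(y))+2B(\xi(y),b(y))$. The $\xi_t$ are independent and centered, with $E\xi_t(y)^2\le Kv$ and $E\{\xi_t(y')-\xi_t(y)\}^2\le2|y'-y|$. Since $B$ has zero diagonal,
$$
\begin{aligned}
E\{D(y')-D(y)\}^2&\le K\big\{v|y'-y|+h|y'-y|\,|b(y')|^2+vh\,|b(y')-b(y)|^2\big\}\\
&\le Kv(1+hT\Delta)|y'-y| .
\end{aligned}
$$
The maximal inequality then gives
$$
E\max_y\{D(y)-D(\tau)\}^2\le Kv^2\{(Tv)^{-1/2}+h\}\log^4T .
$$
In addition, $EB(\xi(\tau),b(\tau))^2\le Kv^2\sqrt h\log T$. Restoring the terms with $|t-s|\le q$ changes $B(b(\tau),b(\tau))$ by at most $3v(q/n)\log T$.

Divide the errors by $v$, integrate against $\Pi$, and apply Markov's inequality. With $\eta_t(x)=\psi_x(u_t)-m_t(x)$, we obtain
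$$
\widehat\lambda=\sum_{s<t}W_{st}+\sqrt{4\kappa_P/3}\;\delta_T+\text{negligible},\qquad
W_{st}=2\zeta^2k_{ts}\,\mathbb I(|t-s|>q)\int\eta_s\eta_t\,d\Pi .
$$

**Step 2: Normal limit.** Let $C_t$ be the covariance operator of $\eta_t$ on $L^2(\Pi)$. A variance is the minimum of $E(f-\mu)^2$ over $\mu$. Assumption 1 therefore gives
$$
(1-1/\log T)\,C\preceq C_t\preceq(1+1/\log T)\,C .
$$
Thus $E(\int\eta_s\eta_t\,d\Pi)^2=\operatorname{tr}(C_sC_t)\sim\kappa_P$, uniformly in $s\ne t$. Since $\zeta^4\sum_{|t-s|>q}k_{ts}^2\to2/3$, we have $EW^2\sim4\kappa_P/3$.

Next, $E\eta_t(x)^2\le2$ and $E\eta_t(x)^4\le K/\underline\tau$. The three sums in de Jong's theorem have $O(Tn)$, $O(Tn^2)$ and $O(Tn^3)$ nonzero terms. By independence and Hölder's inequality, these terms are at most $K\zeta^8\underline\tau^{-2}$, $K\zeta^8\underline\tau^{-1}$ and $K\zeta^8$, respectively. The sums are therefore bounded by
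$$
K\zeta^4/\underline\tau^2\le K\log^{-4}T,\qquad K/(T\underline\tau),\qquad Kh .
$$
All three are $o(\kappa_P^2)$, so $W/\sqrt{4\kappa_P/3}\xrightarrow{d}\mathcal N(0,1)$.

**Step 3: Variance estimator.** Define $\widetilde C$ like $\widehat C$, with $\psi_x(u_t)$ in place of $\widehat\psi_t^c(x)$. Its lag-zero term has mean exactly $C$. The other lags add a bias of at most $2q\zeta^2\log T$. The term at each lag has variance at most $K/(T\underline\tau)$, so $\widetilde C$ has variance at most $Kq^2/(T\underline\tau)$.

For each $x$,
$$
\frac1T\sum_t|\widehat\psi_t^c(x)-\psi_x(u_t)|\le\frac{1+\big|\#\{t:X_{ta}\le\tau\}-\lceil T\tau\rceil\big|}{T\sqrt v}.
$$
The right side has second moment at most $K/T$. All scores are bounded by $K\underline\tau^{-1/2}$, so $E(\widehat C-\widetilde C)^2\le Kq^2/(T\underline\tau)$.

Hence $\iint(\widehat C-C)^2d\Pi\,d\Pi$ is negligible, and $\widehat V/(4\kappa_P/3)\xrightarrow{p}1$. The theorem follows on writing the rejection event as $\{\widehat\lambda>z\widehat V^{1/2}\}$. ∎

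### S.3 Proof of Theorem 2

(a) Let $\mu=1/2-\tau$, and let primes denote derivatives in $\omega$. Then $d\tau=v\,d\omega$, $g'=\sqrt v(\varphi'+\mu\varphi)$ and $\mu^2-\mu'=1/4$. Hence
$$
\int_{\mathcal I}\Big(\frac{dg}{d\tau}\Big)^2d\tau=\int_{-L}^L\Big\{\varphi'^2+\frac{\varphi^2}4+(\mu\varphi^2)'\Big\}d\omega .
$$
Adding the endpoint terms of $J_{\mathcal I}$ gives
$$
J_{\mathcal I}(g)=\int_{-L}^L\Big(\varphi'^2+\frac{\varphi^2}4\Big)d\omega+\frac{\varphi(-L)^2+\varphi(L)^2}2.\tag{5}
$$
The identity follows by comparing (5) with (1).

Moreover, $g/\tau=\varphi e^{-\omega/2}$ and $g/(1-\tau)=\varphi e^{\omega/2}$. The product of their derivatives is $\varphi'^2-\varphi^2/4$, which is nonpositive when $g$ is ordered.

(b) We may replace $u_t$ by $|u_t|$. Redraw each observation with $X_t<\underline\tau/2$ from the pooled law conditioned on that event, and do the same in the upper tail. This preserves $P$ and the values of $m_t$ on $\mathcal I$. With probability tending to one, it also preserves $\widehat U_T$.

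Since $\log f$ is locally Lipschitz inside its support, the modified laws satisfy $\max_t\|\theta_t\|_\infty=O(\zeta)$. Theorem 1 therefore applies. The distribution function of $\log u_t^2$ is $F-\zeta\gamma(t/T)f+o(\zeta)$ on the relevant compact interval, and the pooled one is $F+o(\zeta)$. Thus $m_t=\zeta\gamma(t/T)\varphi+o(\zeta)$ uniformly on $\mathcal I$. Finally, $\zeta^4\sum_{t,s}k_{ts}\gamma(t/T)\gamma(s/T)\to1$, which gives the stated limit.

(c) If $f$ is log-concave, then $g_f$ is concave and nonnegative, hence ordered. Part (a) and Lemma 1 give $e(\pi^*,g_f)\ge(1+L)^{-1/2}$.

Conversely, an asymmetric Laplace density with its kink at logit level $\omega_0\in[-L,L]$ has $\varphi\propto e^{-|\omega-\omega_0|/2}$. When the proportionality constant is one, (5) gives $J_{\mathcal I}=1$. Its efficiency is therefore $\int e^{-|\omega-\omega_0|}d\pi/\sqrt{\kappa(\pi)}$. Averaging over $\omega_0\sim\pi^*$ yields $1/\{(1+L)\sqrt{\kappa(\pi)}\}$. By Lemma 1 this is at most $(1+L)^{-1/2}$, and strictly less unless $\pi=\pi^*$. ∎

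### S.4 Proof of Theorem 3

Normalize so that $\max\varphi^2=1$, and write $J_0=J_{\mathcal I}(g)=1/e_1$. Extend $\varphi$ continuously to $\mathbb R$ by a multiple of $e^{-|\omega|/2}$ on each side. Then (5) becomes $J_0=\int_{\mathbb R}(\varphi'^2+\varphi^2/4)$.

Put $\chi=\varphi^2$. This function rises from 0 to 1 and returns to 0, and $\varphi'^2+\varphi^2/4\ge|\chi'|/2$. In particular, $J_0\ge1$.

The function $p(\omega)=\int e^{-|\omega-\omega_0|}\pi(d\omega_0)$ satisfies $p-p''=2\pi$ in the sense of distributions. Thus $\int\chi\,d\pi=\frac12\int(\chi'p'+\chi p)$ and $\kappa(\pi)=\frac12\int(p'^2+p^2)$. By Cauchy–Schwarz,
$$
\begin{aligned}
\frac{(\int\chi\,d\pi)^2}{\kappa(\pi)}&\le\frac12\int(\chi'^2+\chi^2)=2J_0-2\int(1-\chi)\Big(\varphi'^2+\frac{\varphi^2}4\Big)\\
&\le2J_0-\int(1-\chi)|\chi'|\le2J_0-1 .
\end{aligned}
$$
Dividing by $J_0^2$ proves the bound.

For equality, let $0\le l\le L$ and $\varphi=\exp\{-(|\omega|-l)_+/2\}$. Take the weight (1) for the interval $[-l,l]$. Then $J_0=1+l/2$, and the left side above equals $1+l=2J_0-1$. The shape $g$ equals $\sqrt v$ in the middle, is linear on both sides, and is concave. It equals $g_f$ for the log-concave law with quantile function $\int_{1/2}^\tau dy/g(y)$. ∎

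### S.5 Proof of Theorem 4

Lemma 1 gives $A^2\le K\zeta^2\sqrt{\log T}$. Since $\|\psi_x\|_2=1$ and $|\psi_x|\le\underline\tau^{-1/2}$, we have $\|\theta_t\|_2^2\le A^2$ and $\|\theta_t\|_\infty\le K\log^{-5/4}T$. Thus Assumption 1 holds.

**Step 1: Power of $\widehat U_T$.** Each block ends with more than $n$ zeros, so no window meets runs from two blocks. Within a block, let $\Gamma_{ts}=E\beta_t\beta_s$. Up to $O(1/R)$, this is the probability that $t$ and $s$ share a run. That probability is at most $k_{ts}$, with equality when both positions lie in $[n,Rn]$. Summing within one block,
$$
\sum k_{ts}\Gamma_{ts}\sim\sum\Gamma_{ts}^2\sim\tfrac23Rn^2 .
$$

For block $b$, let $Q_b=\sum k_{ts}\beta_t\beta_s\in[0,Rn^2]$ and $p_b=\int C(x_b,\cdot)^2d\Pi\in[0,N]$. These are independent, and $Ep_b=\kappa_P/N$. We have
$$
\delta_T=\frac{\sqrt3\,\zeta^2A^2}{2\sqrt{\kappa_P}}\sum_{b=1}^MQ_bp_b .
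$$
Since $MRn^2\sim\zeta^{-4}$, the mean of $\delta_T$ tends to $\sigma$. Its variance is at most $K/(M\kappa_P)$, which tends to zero because $M\sim h^{-3/4}$. By Theorem 1, $\widehat U_T\xrightarrow{d}\mathcal N(\sigma,1)$ under the mixture.

**Step 2: Second moment.** Let $\Lambda$ be the likelihood ratio of the mixture to the null, and let $E_0$ denote expectation under the null. Primes now denote an independent draw from the prior. Then
$$
E_0\Lambda^2=E\prod_t(1+\langle\theta_t,\theta_t'\rangle)\le\big(Ee^{\Xi}\big)^M,\qquad
\Xi=A^2C(x,x')\sum_{t\in\text{block 1}}\beta_t\beta_t' .
$$
The variable $\Xi$ is centered, and $|\Xi|\le A^2Rn\le Kh^{1/4}\sqrt{\log T}\to0$. Also,
$$
M\,E\Xi^2=MA^4\frac{\kappa_P}{N^2}\sum\Gamma_{ts}^2\to2\sigma^2 .
$$
Therefore $\limsup E_0\Lambda^2\le e^{\sigma^2}$.

**Step 3: Optimality.** We use the idea of Moitra and Wein (2023) that a test which exhausts the second moment of the likelihood ratio must be optimal. Let $Z\sim\mathcal N(0,1)$, $\ell(z)=e^{\sigma z-\sigma^2/2}$ and $\ell_i=\min(\ell,i)$. By Steps 1 and 2,
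$$
\limsup E_0\{\Lambda-\ell_i(\widehat U_T)\}^2\le e^{\sigma^2}-2E\ell_i(Z+\sigma)+E\ell_i(Z)^2=E\{\ell(Z)-\ell_i(Z)\}^2 .
$$
The right side tends to zero as $i\to\infty$.

For any test $0\le\mathcal T\le1$, we have $\ell_i\mathcal T\le\{\ell_i-\ell(z_\alpha)\}_++\ell(z_\alpha)\mathcal T$. Suppose $\limsup E_0\mathcal T\le\alpha$. Letting $T\to\infty$ and then $i\to\infty$ gives
$$
\limsup E_0\Lambda\mathcal T\le E\{\ell(Z)-\ell(z_\alpha)\}_++\alpha\,\ell(z_\alpha)=\Phi(\sigma-z_\alpha).\qquad∎
$$

### S.6 Proof of Theorem 5

(a) The average of $m_t(a,\tau)$ over window $j$ is $g_{ja}/\sqrt v$. Apply (4), discard the nonnegative contributions of incomplete and unordered windows, and use Theorem 2(a). This gives
$$
\delta_T\ge\frac{\sqrt3\,S_{\mathcal I}}{2\zeta^2(1+L)\sqrt{\kappa_P(\pi^*)}}=\frac{\sqrt3\,T\sqrt h\;S_{\mathcal I}}{2\sqrt{r(\underline\tau)N(1+L)}} .
$$
Theorem 1 settles Case I.

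In Case II, $|dg_{ja}/d\tau|\le1/\log T$, so $S-S_{\mathcal I}\le2N\underline\tau/\log^2T=2N\zeta^2$. This is of smaller order than the separation. Since $1+L\sim\log(T\sqrt h)$, the same conclusion follows.

(b) Take $\sigma>c\sqrt r$ and the threshold prior for $\pi^*$. In Case II, construct it with $\underline\tau=\zeta^2\log^3T$, for which $1+L\sim\log(T\sqrt h)$ still holds.

Consider a window that meets the runs of a block whose threshold is in entry $a$, at logit level $\omega_0$. Its shape is $g_{ja}=A\bar\beta_j\sqrt v\,e^{-|\omega-\omega_0|/2}$. This shape is ordered, and $J_{\mathcal I}(g_{ja})=A^2\bar\beta_j^2$. By (4) and Chebyshev's inequality,
$$
S\ge S_{\mathcal I}\ge A^2\Big(\zeta^4\sum_bQ_b-2h\Big)=\Big\{\frac23+o_p(1)\Big\}A^2.\tag{6}
$$
By (3),
$$
\frac23A^2=\frac{2\sigma}{\sqrt{3r(\underline\tau)}}\,\frac{\sqrt{N(1+L)}}{T\sqrt h}.
$$
Hence the prior probability of $\mathcal A_T(c)$ tends to one. Theorem 4 then bounds the limiting worst-case power by $\Phi(\sigma-z_\alpha)$. Let $\sigma\downarrow c\sqrt r$.

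(c) If $N=1$ or the entries are pairwise independent, only the diagonal blocks contribute to $\kappa_P$, so $r=1$.

For distinct entries in general, the Fréchet bounds give $C^2\le\exp(-\big||\omega|-|\omega'|\big|)$. Under tail independence, $C\to0$ as $|\omega|\to\infty$ with $|\omega|-|\omega'|$ bounded. By dominated convergence, the bounded function $\omega\mapsto\int_{\mathbb R}C^2d\omega'$ tends to zero at infinity. Each off-diagonal block of $\kappa_P(\pi^*)$ is therefore $\{o(L)+O(1)\}/(1+L)^2=o(1/L)$. Hence $r=1$.

Finally, let $P$ be centered and nonsingular Gaussian. Up to positive factors, the coordinates of $u$ are $c_i^\top Z$, where $Z\sim\mathcal N(0,I_d)$ and the $c_i$ are linearly independent unit vectors.

As a quadratic form in $Z$, the product of coordinates $i$ and $j$ has one positive eigenvalue, with axis $c_i+c_j$. If $i\ne j$, it also has one negative eigenvalue, with axis $c_i-c_j$. Condition on an unbounded tail of the product, and let the probability of that tail shrink to zero. The component of $Z$ along the corresponding axis diverges. The other components stay tight, because the conditional probability of the tail is nonincreasing in their absolute values. All these axes are distinct, so any two such tails of probability $y$ intersect with probability $o(y)$.

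The remaining tails are the lower tails of the squares. Conditionally on one of them, $Z$ converges in law to a standard Gaussian vector on $c_i^\perp$. Every tail of any other entry then has conditional probability tending to zero. ∎
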